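# A Second-Order Actor-Critic Algorithm Attains the Exact Minimax Regret of Policy Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—Actor-critic algorithms search a parametric class of policies in Markov decision processes that are too large to solve exactly. We determine how fast such a search can learn from one sample path. For processes with $S$ states that mix at a geometric rate $\rho$, the local minimax regret after $T$ steps is asymptotic to**
$$\frac{\sigma^2\operatorname{tr}(H^{-1}F)}{8\ln(1/\rho)}\,\ln^2\min(S,T),$$
**provided $\ln S\ge(\ln T)^{2/3}$. Here $H$ is the negative Hessian of the average reward at the best parameter, $F$ is the Fisher information of the policy, and $\sigma^2$ is the variance of the Bellman noise. The lower bound applies to every adaptive learner. An actor-critic algorithm with a Newton actor attains it. With a natural gradient actor the same algorithm is optimal only when $F$ is proportional to $H$, but suitable tuning limits its loss to a factor equal to the number of parameters.**

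***Index Terms*—Actor-critic algorithms, Markov decision processes, minimax regret, natural gradient, Newton's method.**

## I. Introduction

Large Markov Decision Processes (MDPs) are often controlled by fixing a family of randomized policies and tuning its parameters along a sample path. *Actor-critic algorithms* [2] do so by pairing a gradient method with a learned approximation of the value function. Their appeal is that the cost of learning should depend on the policy family, and hardly at all on the number of states.

Much effort has gone into making them faster. *Natural* actors scale the gradient by the inverse Fisher information [3], [4]. Wang and Paschalidis [1] scale it by an estimate of the inverse Hessian. They give a convergence analysis without a rate, observe a speedup in experiments, and point out that the relation between the two matrices is incompletely understood (see also [5]). Their work raises three questions. How fast can any method learn in a large MDP? Does a second-order actor reach that limit? How much does a natural actor lose?

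Existing theory does not answer these questions. Exact constants for $\ln T$ regret are known for a fixed finite MDP [6], [7], in a regime where the whole state space can be learned. Efficiency bounds for gradient estimation [8], [9] are attained when value functions and related quantities can be estimated accurately. Stochastic gradient methods have $O(\ln T)$ regret under suitable curvature if they are given gradient samples that are unbiased in steady state [10]. For general state spaces, recent work gives polynomial rates, some of them optimal up to logarithmic and problem-dependent factors [11]–[13]. The closest result we know is due to Hu and Wager [14]. They find the minimax exponent for evaluating one policy from the data of another in a geometrically mixing, partially observed MDP, and attain it with windows of logarithmic length.

We find the exact leading term of the regret. To our knowledge, even its order $\ln^2\min(S,T)$ is new. In particular, no learner has an $O(1/t)$ optimality gap at time $t$ uniformly over state spaces, although the state is fully observed and the optimum is nondegenerate. The result also separates the roles of the two matrices. The Hessian describes the loss. The Fisher matrix is, to leading order, the covariance of the gradient noise, and our feature-based critic changes only its scalar multiplier.

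Several ingredients are known. Likelihood-ratio estimates of the gradient and Hessian appear in [15], advantage control variates in [8], [16], and the pooling of trajectories at common states in [17]. The optimality of the Newton gain for a given noise source is classical [18]. Our lower bound uses the van Trees method [19], applied to regret in [20], and a random relabeling of states as in [21]. Its logarithm is analogous to the one in the estimation of analytic densities [22]. The main new step is a family of MDPs in which each of logarithmically many delays must be learned separately, together with a sharp calculation of its Fisher information that remains valid for almost $S$ steps.

Section II states the main theorem. Section III collects estimation lemmas. Sections IV and V present and analyze the algorithm. Section VI proves the lower bound, and Section VII works out an example.

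*Notation:* A prime denotes transpose, $\|\cdot\|$ the Euclidean norm, and $\|\cdot\|_2$ the root mean square norm of a random vector. TV is total variation distance. Along a sample path, $f_k$ denotes a function $f$ evaluated at time $k$. The positive constants $c,C$ may change from line to line.

## II. Markov Decision Processes

Consider an MDP with finite state space $\mathbb S$, finite action space $\mathbb U$, reward $g(s,u)$, and unknown transition probabilities $p(s^+|s,u)$. The policies $\mu_\theta(u|s)>0$ are indexed by a compact convex set $\Theta\subset\mathbb R^n$ with nonempty interior. Let $P_\theta$ be the state transition matrix and
$$\Delta(k)=\max_{\theta,s,\tilde s}\mathrm{TV}\big(P_\theta^k(s,\cdot),P_\theta^k(\tilde s,\cdot)\big).$$
Fix $\rho\in(0,1)$ and $C_0,K\ge1$.

*Assumption A:*
1) $\Delta(k)\le C_0\rho^k$ for all $k$.
2) $|g|\le K$, and the partial derivatives of $\ln\mu_\theta$ of orders one to three are continuous and bounded by $K$.

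Let $E_\theta$ denote stationary expectation and $\bar\alpha(\theta)=E_\theta g$ the average reward. With $g_\theta(s)=\sum_u\mu_\theta(u|s)g(s,u)$, define the value function, the advantage, and the Bellman noise by
$$\begin{aligned}
V_\theta&=\textstyle\sum_{k\ge0}\big(P_\theta^kg_\theta-\bar\alpha(\theta)\big),\\
A_\theta(s,u)&=g(s,u)-\bar\alpha(\theta)+\textstyle\sum_zp(z|s,u)V_\theta(z)-V_\theta(s),\\
\delta_\theta(s,u,s^+)&=V_\theta(s^+)-\textstyle\sum_zp(z|s,u)V_\theta(z).
\end{aligned}$$
Put $\psi_\theta=\nabla\ln\mu_\theta$ and $F_\theta=E_\theta[\psi_\theta\psi_\theta']$.

*Assumption B:* $\bar\alpha$ has a unique maximizer $\theta^*$, interior to $\Theta$, and $H=-\nabla^2\bar\alpha(\theta^*)\succ0$.

Set $F=F_{\theta^*}$, $\sigma^2=E_{\theta^*}\delta_{\theta^*}^2$, and
$$\kappa=\frac{\sigma^2\operatorname{tr}(H^{-1}F)}{8\ln(1/\rho)}.\tag{1}$$

A *learner* chooses $\theta_k\in\Theta$ as an arbitrary randomized function of $(s_0,u_0,\dots,s_k)$. The action $u_k$ is then drawn from $\mu_{\theta_k}(\cdot|s_k)$. The *regret* is
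$$R_T=\sum_{k<T}E\,\Gamma(\theta_k),\qquad\Gamma(\theta)=\max_\Theta\bar\alpha-\bar\alpha(\theta),$$
for the worst initial state.

To obtain a constant for each problem, we take the worst case over a small neighborhood of it. Fix a *nominal* MDP on a state space $\mathbb X$, with transitions $p_0$ and mixing coefficients $\Delta_0(k)$. Let $\mathcal N(\varepsilon,S)$ consist of the MDPs on finite spaces $\mathbb X\times\mathbb Y$ that have at most $S$ states, have the nominal rewards and policies (which depend on the state only through $x$), satisfy Assumption A.1, and obey
$$\Big|\sum_{y^+}p(x^+,y^+|x,y,u)-p_0(x^+|x,u)\Big|\le\varepsilon\,p_0(x^+|x,u).\tag{2}$$
These are the large systems of which the nominal MDP is an accurate aggregate. The learner observes both $x$ and $y$. It may know the nominal MDP and all the constants. We allow $S=\infty$.

*Theorem II.1 (Minimax Regret):* Let the nominal MDP satisfy Assumptions A.2 and B, and suppose that
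$$1+\sum_{i\ge0}\rho^{-i-1}\Delta_0(i)<C_0.\tag{3}$$
If $\ln S_T\ge(\ln T)^{2/3}$, then
$$\lim_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\ \inf_{\text{learners}}\ \sup_{\mathcal N(\varepsilon,S_T)}\frac{R_T}{\ln^2\min(S_T,T)}=\kappa,$$
where $\kappa$ is the nominal value of (1). The same holds with $\liminf$.

Condition (3) places the nominal MDP strictly inside the mixing class. It holds for large $C_0$ whenever that MDP mixes at a rate faster than $\rho$. No concavity is assumed. The theorem follows from Corollary V.5 and Theorem VI.1.

## III. Estimation of the Policy Gradient and Hessian

Assumption A is in force in this section. No constant depends on $|\mathbb S|$.

*Lemma III.1:* Suppose $f_\theta:\mathbb S\to\mathbb R$ and its derivatives up to order $d\le3$ are bounded. For any distribution $\nu$, the derivatives of orders $0,\dots,d$ of $E_\theta f_\theta$ are $O(1)$, and those of $\nu P_\theta^kf_\theta-E_\theta f_\theta$ are $O((k+1)^3\rho^k)$.

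*Proof:* Differentiate the increment $(\nu P_\theta-\nu)P_\theta^kf_\theta$. This gives $O((k+1)^3)$ products. Each has at most four powers of $P_\theta$, of total exponent at least $k-3$, separated by derivatives of $P_\theta$. The rows of these derivatives have sum zero and bounded $\ell^1$ norm. Thus each power $P_\theta^j$ acts on a row vector of sum zero, and multiplies its $\ell^1$ norm by at most $C_0\rho^j$. Summing the increments proves both claims. ∎

The proof applies equally to further parameters on which $P_\theta$ depends with row derivatives bounded in $\ell^1$.

It follows that $\bar\alpha$ has three bounded derivatives, and that $V_\theta,A_\theta,\delta_\theta,F_\theta$ are bounded and Lipschitz in $\theta$. Differentiating the path probabilities gives the likelihood-ratio formulas
$$\nabla\bar\alpha(\theta)=\sum_{j\ge0}E_\theta[\psi_0g_j],\qquad E_\theta[\psi_0g_j]=O(\rho^j),\tag{4}$$
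$$\nabla^2\bar\alpha(\theta)=E_\theta[g_kM_k]+O(B^3\rho^B),\tag{5}$$
where, for a window length $B$,
$$M_k=\Big(\sum_{j=0}^{B-1}\psi_{k-j}\Big)\Big(\sum_{j=0}^{B-1}\psi_{k-j}\Big)'+\sum_{j=0}^{B-1}\nabla\psi_{k-j}.$$

The next lemma is the source of the Fisher matrix in both of our bounds.

*Lemma III.2:* If $f$ is bounded and $Z=\sum_{j=1}^L\psi_{-j}$, then
$$E_\theta[f(s_0,u_0)ZZ']=L\,(E_\theta f)\,F_\theta+O(L^{3/4}).$$

*Proof:* The $\psi_k$ are martingale differences. Deleting the most recent $\lceil\sqrt L\rceil$ terms of $Z$ therefore changes the left side by $O(L^{1/4}L^{1/2})$. The remaining sum has second moment $(L-\lceil\sqrt L\rceil)F_\theta$. Given that sum, $f(s_0,u_0)$ has mean $E_\theta f+O(\rho^{\sqrt L})$. ∎

From now on, $B=B(t)=\lceil10\ln t/\ln(1/\rho)\rceil$, so that $\rho^B\le t^{-10}$.

*Lemma III.3:* Let $f$ depend on at most $2B$ consecutive state-action pairs, with $|f|\le\ln^3t$. Under a fixed policy and from any initial state, the average of $f$ over at least $\sqrt t/2$ consecutive windows is within $t^{-1/5}$ of its stationary mean with probability at least $1-t^{-6}$, for large $t$.

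*Proof:* Group the windows by their starting time modulo $3B$. Within a group, the mean of each term given the earlier ones differs from the stationary mean by $O(t^{-10}\ln^3t)$. Azuma's inequality and a union bound give failure probability at most $6B\exp(-ct^{1/10}/\ln^7t)$. ∎

## IV. A Second-Order Actor-Critic Algorithm

The algorithm is given $\rho$, $K$, a bound $S\le\infty$ on the number of states, and critic features $\phi_\theta(s,u)\in\mathbb R^N$. The features are bounded by $K$, are $K$-Lipschitz in $\theta$, and are centered: $\sum_u\mu_\theta(u|s)\phi_\theta(s,u)=0$. Examples are $\psi_\theta$, the entries of $\psi_\theta\psi_\theta'+\nabla\psi_\theta$, and any fixed feature minus its mean under $\mu_\theta(\cdot|s)$.

Time is divided into epochs. Epoch $m$ starts at time $t_m$, has length $\ell_m=\lceil t_m/\ln t_m\rceil$, and uses one parameter $\vartheta_m$. Here $t_1$ is a large constant, and an arbitrary $\vartheta_1\in\Theta$ is also used before $t_1$. We omit the index $m$ within an epoch.

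Let $J=\lceil(\ln\ln t)^2\rceil$. An epoch is *late* if $S\le t\rho^J$, and *early* otherwise. Its window length is
$$L=\Big\lceil\frac{\ln t}{2\ln(1/\rho)}\Big\rceil\ \text{ if early},\qquad L=2J\ \text{ if late}.$$
The first $\lceil\sqrt t\rceil$ steps form the *pilot*. The next $B$ steps are discarded, and the rest form the *main part*. We write "avg" for an average over all $k$ whose window fits in the part concerned.

### A. Critic Step

From the pilot, compute
$$\hat\alpha=\operatorname{avg}g_k,\qquad\hat r\in\arg\min_{\|r\|\le K}\operatorname{avg}\Big(r'\phi_k-\sum_{j=0}^{B-1}g_{k+j}\Big)^2.$$
Also compute $-\operatorname{avg}g_kM_k$, and clip its eigenvalues to $[1/K,K]$ to obtain $\hat H$. From the main part, compute
$$G^0=\operatorname{avg}\psi_kY_k,\qquad Y_k=\sum_{j=0}^{L-1}(g_{k+j}-\hat\alpha)-\sum_{j=1}^{L-1}\hat r'\phi_{k+j}.\tag{6}$$
In an early epoch, the gradient estimate is $G=G^0$. The storage needed for this does not depend on the number of states.

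In a late epoch, a lookup table supplies the terms of (4) that the short window omits. Cut the main part into $m_B$ blocks of length $2B$, starting at times $k_i$. Put
$$z_i=s_{k_i+J},\qquad W_i=\sum_{j=2J}^{B-1}(g_{k_i+j}-\hat\alpha),$$
and let $\hat W(s)$ be the mean of the $W_i$ with $z_i=s$. Define
$$G^1=\frac1{m_B}\sum_i\psi_{k_i}\hat W(z_i).$$
Then $G$ is $G^0$ plus the projection of $G^1$ onto the ball of radius $1/\ln t$ about the origin.

### B. Actor Step

With stepsize $\beta_m=\ell_m/t_{m+1}$, the actor takes a projected Newton step:
$$\vartheta_{m+1}=\arg\max_{\theta\in\Theta}\Big\{G'(\theta-\vartheta_m)-\frac1{2\beta_m}(\theta-\vartheta_m)'\hat H(\theta-\vartheta_m)\Big\}.\tag{7}$$
When the constraint is inactive, $\vartheta_{m+1}=\vartheta_m+\beta_m\hat H^{-1}G$.

## V. Convergence

As a local method, the algorithm needs a search region without other stationary points.

*Assumption C:* Assumption B holds and $K^{-1}I\preceq H\preceq KI$. The set $\Theta$ has diameter at most $K$ and contains the ball of radius $1/K$ about $\theta^*$. For all $\theta\in\Theta$,
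$$\max_{\tilde\theta\in\Theta}\nabla\bar\alpha(\theta)'(\tilde\theta-\theta)\ge\|\theta-\theta^*\|/K.\tag{8}$$

The quality of the features is measured by
$$v(\theta,r)=E_\theta\delta_\theta^2+E_\theta(A_\theta-r'\phi_\theta)^2,\qquad\sigma_\phi^2=\min_{\|r\|\le K}v(\theta^*,r).$$
Let $\kappa_\phi$ be (1) with $\sigma_\phi^2$ in place of $\sigma^2$. Through Theorem V.4, error terms are uniform over all MDPs that satisfy Assumptions A and C with given $(K,C_0,\rho,n,N)$, and $o(1)$ refers to $t\to\infty$.

### A. Critic Convergence

Call a pilot *accurate* if its averages of $g_k$, $g_kM_k$, $\psi_k\psi_k'$, $\phi_k\phi_k'$, and $\phi_k\sum_{j=0}^{B-1}g_{k+j}$ are entrywise within $t^{-1/5}$ of their stationary means. By Lemma III.3, this has probability at least $1-t^{-5}$ for large $t$.

Because $\phi$ is centered, the last of these means is $E_\vartheta[\phi A]+O(\rho^B)$. Hence an accurate pilot gives
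$$v(\vartheta,\hat r)=\min_{\|r\|\le K}v(\vartheta,r)+o(1).$$
If also $\vartheta=\theta^*+o(1)$, then $v(\vartheta,\hat r)=\sigma_\phi^2+o(1)$, and $\hat H=H+o(1)$ by (5).

*Lemma V.1:* Given the history up to the end of an accurate pilot,
$$EG^0=\sum_{j=0}^{L-1}E_\vartheta[\psi_0g_j]+O(t^{-1}),\qquad\operatorname{Cov}G^0=\frac L\ell\big(v(\vartheta,\hat r)F_\vartheta+o(1)\big).$$

*Proof:* The main part is within TV distance $O(t^{-10})$ of a stationary path, and $G^0=O(\ln t)$. We may therefore assume stationarity. The formula for the mean follows because $\psi$ and $\phi$ are centered.

The variables $d_i=\delta_i+A_i-\hat r'\phi_i$ are centered given the history up to $s_i$, and have variance $v(\vartheta,\hat r)$. Since $g_i-\bar\alpha=V_i-V_{i+1}+A_i+\delta_i$,
$$Y_k=\sum_{j=1}^{L-1}d_{k+j}+(g_k-\bar\alpha+V_{k+1})+L(\bar\alpha-\hat\alpha)-V_{k+L}.$$

The first term contributes a martingale $\sum_id_iZ_i$ to $\sum_k\psi_kY_k$. Here $Z_i=\sum_{j=1}^{L-1}\psi_{i-j}$, except for at most $2L$ shorter sums at the two ends. By Lemma III.2, its covariance is $\ell L(v(\vartheta,\hat r)F_\vartheta+o(1))$.

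We claim that each other term contributes variance $O(\ell)$. For the second term this follows from mixing. For the third it follows from $L|\bar\alpha-\hat\alpha|\le1$. For the fourth, put $X_k=\psi_kV_{k+L}$. Since $E_\vartheta V=0$, we have $E[X_k|s_k]=O(\rho^L)$. If $1\le i\le L$, conditioning on the history up to $(s_{k+L},u_{k+L})$ gives $\operatorname{Cov}(X_k,X_{k+i})=O(\rho^i)$. If $i>L$, mixing between times $k+L$ and $k+i$ gives $O(\rho^{i-L}\rho^L)$. These covariances are summable, which proves the claim. Since $L\to\infty$, the Cauchy–Schwarz inequality completes the proof. ∎

*Lemma V.2:* Under the same conditioning,
$$EG=\nabla\bar\alpha(\vartheta)+O(t^{-1/2}),\qquad\operatorname{Cov}G=\frac L\ell\big(v(\vartheta,\hat r)F_\vartheta+o(1)\big).$$
For large $t$, with probability at least $1-t^{-5}$,
$$\|G-\nabla\bar\alpha(\vartheta)\|\le2/\ln t.\tag{9}$$

*Proof:* The bound (9) follows from Lemma III.3, (4), and $\rho^L=o(1/\ln t)$. In an early epoch $\rho^L\le t^{-1/2}$, so Lemma V.1 gives the other claims.

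Consider a late epoch. Only the first half of each block enters $G^1$. Up to TV error $O(t^{-9})$, these halves are independent and stationary. Define
$$\bar\psi(s)=E[\psi_{k_i}|z_i=s],\qquad\bar W(s)=E[W_i|z_i=s].$$
Mixing gives $\bar W=O(\rho^J+Bt^{-1/5})=O(\rho^J)$. It also gives $E[\psi_{k_i}f(z_i)]=O(\rho^J)$ for every $|f|\le1$. Taking $f$ to be the sign of a coordinate of $\bar\psi$, and using boundedness, we obtain $E\|\bar\psi(z_i)\|^2=O(\rho^J)$.

Given all the $z_i$, the Markov property makes all the $\psi_{k_i}$ and $W_i$ independent. The conditional mean of $G^1$ is thus $m_B^{-1}\sum_i\bar\psi(z_i)\bar W(z_i)$. This has variance $O(\rho^J/m_B)$ and expectation $\sum_{j=2J}^{B-1}E_\vartheta[\psi_0g_j]$.

A state $s$ that occurs $n_s\ge1$ times contributes $n_s/m_B$ times a product of two independent sample means. The conditional variance of this contribution is at most
$$CB^2m_B^{-2}\big(n_s\|\bar\psi(s)\|^2+n_s\bar W(s)^2+1\big).$$
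Summing over states, and using $S\le t\rho^J$ and $m_B\ge ct/\ln^2t$, gives
$$E\|G^1-EG^1\|^2\le CB^2\big(\rho^J/m_B+S/m_B^2\big)=o(1/t).$$

For large $t$, $\|EG^1\|\le1/(2\ln t)$. The projection therefore moves $G^1$ by at most $2\ln t\,\|G^1-EG^1\|^2$, and does not increase its distance from $EG^1$. Combining these facts with Lemma V.1 and (4) proves the lemma. ∎

### B. Actor Convergence

*Lemma V.3:* There is a deterministic sequence $\epsilon_m\to0$ such that $P(\|\vartheta_m-\theta^*\|>\epsilon_m)=O(t_m^{-2})$.

*Proof:* Let $\tilde\theta$ attain the maximum in (8). Moving from $\theta$ by $c\|\theta-\theta^*\|(\tilde\theta-\theta)$, for a small constant $c$, gains at least a constant times $\|\theta-\theta^*\|^2$. Together with smoothness, this gives
$$c\|\theta-\theta^*\|^2\le\Gamma(\theta)\le C\|\theta-\theta^*\|^2.$$

With probability $1-O(t_m^{-2})$, every epoch $i<m$ with $t_i\ge\sqrt{t_m}$ has an accurate pilot and satisfies (9). In such an epoch, comparing the solution of (7) with $\vartheta_i$ shows that the step is $O(\beta_i)$. Comparing it with $\vartheta_i+c\beta_i\|\vartheta_i-\theta^*\|(\tilde\theta-\vartheta_i)$ gives
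$$G'(\vartheta_{i+1}-\vartheta_i)\ge\beta_i\big(c\|\vartheta_i-\theta^*\|^2-o(1)\big).$$
Hence $\Gamma(\vartheta_{i+1})\le(1-c\beta_i)\Gamma(\vartheta_i)+o(\beta_i)$. These stepsizes sum to $(\frac12+o(1))\ln t_m$, so $\Gamma(\vartheta_m)=o(1)$. ∎

*Theorem V.4 (Regret of the Algorithm):* For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$ and $(K,C_0,\rho,n,N)$, with the following property. For every MDP with at most $S$ states that satisfies Assumptions A and C, and every $T\ge16$,
$$R_T\le(\kappa_\phi+\eta)\ln^2\min(S,T)+C_\eta\ln T\,(\ln\ln T)^2.$$

*Proof:* Use linear coordinates in which $H=I$, and put $e_m=\vartheta_m-\theta^*$. On the event that $\|e_m\|\le C\epsilon_m$ and the pilot is accurate, we have $\hat H=I+o(1)$ and $\nabla\bar\alpha(\vartheta_m)=-(I+o(1))e_m$. If (9) also holds, the constraint in (7) is inactive. The exceptional events affect second moments by $O(t^{-2}\ln^2t)$, which is negligible below.

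Expand $\|e_m+\beta\hat H^{-1}G\|^2$ and apply Lemma V.2. The cross term with the bias is at most
$$C\beta t^{-1/2}\|e_m\|\le\beta\big(L^{-1/2}\|e_m\|^2+CL^{1/2}/t\big).$$
Since $\beta^2/\ell=\beta/t_{m+1}$,
$$E\|e_{m+1}\|^2=\big(1-2\beta+o(\beta)\big)E\|e_m\|^2+\frac{\beta L}{t_{m+1}}\big(\sigma_\phi^2\operatorname{tr}F+o(1)\big).$$
Put $y_m=t_mE\|e_m\|^2$. Because $t_m=(1-\beta_m)t_{m+1}$,
$$y_{m+1}-y_m=-(1+o(1))\beta_my_m+\beta_mL_m\big(\sigma_\phi^2\operatorname{tr}F+o(1)\big).\tag{10}$$

By Lemma V.3, the regret in epoch $m$ is $(\frac12+o(1))\beta_my_m+O(\ell_m/t_m^2)$. Summing (10) from a sufficiently large index gives, for any $\eta_1>0$,
$$R_T\le C_{\eta_1}+\tfrac12\big(\sigma_\phi^2\operatorname{tr}F+\eta_1\big)\sum_{t_m<T}\beta_mL_m.$$

We have $\beta_m\le\ln(t_{m+1}/t_m)$, and every early epoch satisfies $(1-o(1))\ln t_m\le\ln S$. The early epochs therefore contribute at most
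$$C_{\eta_1}+\frac{(1+\eta_1)\ln^2\min(S,T)}{4\ln(1/\rho)}$$
to the last sum. The late epochs contribute $O(\ln T\,(\ln\ln T)^2)$. Choose $\eta_1$ small. ∎

*Corollary V.5:* The limit in Theorem II.1 is at most $\kappa$.

*Proof:* In any MDP of $\mathcal N(\varepsilon,S)$, the probability of a path $(x_j,u_j)_{j\le k}$ equals its nominal probability times a factor that does not depend on $\theta$. By (2), this factor lies between $(1-\varepsilon)^k$ and $(1+\varepsilon)^k$. Let $\varepsilon\to0$ and then $k\to\infty$, using Lemma III.1. Uniformly over the neighborhood and over $S$, $\bar\alpha$ converges to its nominal counterpart in $C^2(\Theta)$. The functions $V_\theta,A_\theta,\delta_\theta$ and the stationary law of $(x,u,x^+)$ also converge uniformly. Hence $\theta^*,H,F,\sigma^2$ converge.

Run the algorithm on a small ball, of radius $2\lambda$, about the nominal maximizer. For small $\varepsilon$, $\bar\alpha$ is uniformly strongly concave on this ball, and its global maximizer is within $\lambda$ of the center. Taking $\tilde\theta=\theta^*+\lambda\nabla\bar\alpha(\theta)/\|\nabla\bar\alpha(\theta)\|$ verifies (8). Thus Assumption C holds with a fixed large $K$.

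Use the centered indicators of the pairs $(x,u)$ as features. Taking $r$ to be the nominal advantage shows that $\kappa_\phi\to\kappa$ uniformly as $\varepsilon\to0$. Apply Theorem V.4. Its last term is negligible because $\ln^2\min(S_T,T)\ge(\ln T)^{4/3}$. ∎

### C. Relationship With Natural Actor-Critic Algorithms

Fix an MDP satisfying Assumptions A and C, and run the algorithm with $S=\infty$. Replace $\hat H$ by another symmetric matrix computed from the pilot, with eigenvalues in $[1/K,K]$. Suppose that it equals $\Lambda+o(1)$ whenever the pilot is accurate and $\vartheta=\theta^*+o(1)$. Choose coordinates in which $H=I$ and $\Lambda^{-1}=\operatorname{diag}(b_1,\dots,b_n)$.

*Proposition V.6:* If every $b_i>1/2$, then
$$\lim_{T\to\infty}\frac{R_T}{\ln^2T}=\frac{\sigma_\phi^2}{8\ln(1/\rho)}\sum_{i=1}^n\frac{b_i^2F_{ii}}{2b_i-1}.\tag{11}$$

*Proof:* Lemma V.3 is unchanged. For $y_m^i=t_mEe_{m,i}^2$, the derivation of (10) gives
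$$y^i_{m+1}-y^i_m=-(2b_i-1)\beta_my_m^i+o(\beta_m)y_m+\beta_mL_m\big(b_i^2\sigma_\phi^2F_{ii}+o(1)\big).$$
Adding these equations shows that $y_m=O(L_m)$. Now divide by $2b_i-1$ and sum over $i$ and $m$. The left side telescopes to $O(\ln T)$. This determines $\sum_m\beta_my_m$, and hence the regret, up to $o(\ln^2T)$. ∎

Suppose $F\succ0$, and let $f_i$ be the eigenvalues of $H^{-1}F$. A natural actor with gain $c>f_{\max}/2$ has $\Lambda=F/c$. The sum in (11) becomes
$$\sum_i\frac{c^2}{2c-f_i}=\operatorname{tr}(H^{-1}F)+\sum_i\frac{(c-f_i)^2}{2c-f_i}.$$
It matches the Newton actor exactly when $F=cH$. For $c=f_{\max}$, the sum is at most $nf_{\max}\le n\operatorname{tr}(H^{-1}F)$, whatever the conditioning. For every $c>f_{\max}/2$, it is at least $nf_{\max}/4$. A loss of order $n$ therefore occurs when one eigenvalue dominates the trace.

For steepest ascent, the same sum is at least $\operatorname{tr}F/(4\lambda_{\min}(H))$ in the original coordinates. When $F=H$, this grows with the condition number of $H$, while the Newton value is $n$.

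## VI. A Lower Bound for All Learners

*Theorem VI.1:* Let the nominal MDP be as in Theorem II.1. For every $\varepsilon>0$, as $\bar T=\min(S,T)\to\infty$,
$$\inf_{\text{learners}}\ \sup_{\mathcal N(\varepsilon,S)}R_T\ge(\kappa-o(1))\ln^2\bar T.$$

We may assume $\kappa>0$ and, after a linear change of parameters, $H=I$. In this section and the appendices, $\theta^*$ is the nominal maximizer, and $\psi,\delta$ are the nominal functions at $\theta^*$.

Fix $\gamma\in(0,1/20)$ and $\rho_1\in(0,\rho)$. Define
$$\omega=\lceil\bar T^\gamma\rceil,\quad\tau=\lfloor\bar T/\omega^6\rfloor,\quad L(t)=\Big\lfloor\frac{\ln(t/\omega^2)}{2\ln(1/\rho_1)}\Big\rfloor,\quad L=L(\tau),\quad B=B(\bar T).$$
We consider times $\omega^4\le t<\tau$. For these times $L(t)$, $L$, and $B$ are all of order $\ln\bar T$, and $L\le B$. Constants may depend on the nominal MDP, $C_0$, $\rho$, $\rho_1$, and $\gamma$. Error terms are uniform in $t$ and in the learner.

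### A. MDPs With Delayed Effects

We add a register that holds one past state-action pair and its age. It takes values in
$$\mathbb W=\{0\}\cup\big(\{1,\dots,L\}\times\mathbb X\times\mathbb U\big),$$
where $0$ means empty and is assigned age $0$. It starts empty. At each step, an independent coin selects one of three moves:

- With probability $(1-\rho_1)/2$, the register becomes $(1,x_k,u_k)$.
- With probability $(1-\rho_1)/2$, it is emptied.
- With probability $\rho_1$, its age increases by one, except that ages $0$ and $L$ both lead to $0$.

Its age $j_k$ therefore satisfies
$$P(j_k=j)=q_j:=\tfrac12(1-\rho_1)\rho_1^{j-1},\qquad1\le j\le\min(k,L).$$
Write $q_w=q_j$ if $w$ has age $j\ge1$, and $q_w=1$ if $w=0$.

For $a=(a_1,\dots,a_L)\in[-1/\omega,1/\omega]^{nL}$ and $w=(j,\bar x,\bar u)$, define
$$p_a(x^+|x,w,u)=p_0(x^+|x,u)\big[1+a_j'\psi(\bar x,\bar u)\,\delta(x,u,x^+)\big].\tag{12}$$
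For $w=0$, use $p_0$. Since $\delta$ is centered, these are transition probabilities for large $\bar T$. Let $\bar\alpha_a$ and $\Gamma_a$ be the resulting average reward and gap. For a given $t$, define the vector-valued differential operator
$$D=\sum_{j=1}^{L(t)}q_j^{-1}\nabla_{a_j}.$$

*Lemma VI.2:* For large $\bar T$, the following hold uniformly in $a$.
1) The MDP on $\mathbb X\times\mathbb W$ satisfies Assumption A.1 and (2).
2) $\bar\alpha_a$ has a unique maximizer $\theta^*(a)=\theta^*+O(L/\omega)$. Moreover, $\Gamma_a(\theta)\ge c\|\theta-\theta^*(a)\|^2$ on $\Theta$, and $\nabla^2\bar\alpha_a(\theta^*(a))=-I+o(1)$.
3) $D\theta^*(a)=L(t)\big(\sigma^2F+o(1)\big)$.

*Proof:* See Appendix A. ∎

### B. Hiding the Register in an Observed State

Let $N_0=\lfloor\bar T/(|\mathbb X||\mathbb W|)\rfloor$, which is at least $\bar T/\omega$ for large $\bar T$. Choose a uniformly random bijection $\Phi:\mathbb W\times\{1,\dots,N_0\}\to\mathbb Y$. Put $y_k=\Phi(w_k,i_k)$, where the indices $i_k$ are independent and uniform. For each $(a,\Phi)$, the process $(x_k,y_k)$ is a fully observed MDP in $\mathcal N(\varepsilon,S)$ with average reward $\bar\alpha_a$.

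A learner who does not know $\Phi$ gains information from the labels only when they repeat. To quantify this, consider a *reduced experiment*. There the learner sees $x_k$ and a message $\tilde w_k$. Independently at each step, the message is $w_k$ with a known probability
$$\zeta_{w_k}\le q_{w_k}/\omega^2,\tag{13}$$
and is $\emptyset$ otherwise.

*Lemma VI.3:* For every learner in the labeled MDP, there are a random choice of $(\zeta_w)$ satisfying (13) and a learner in the reduced experiment, neither depending on $a$, such that for each $a$ the two laws of $(\theta_k)_{k<\tau}$ are within TV distance $O(L/\omega)$.

*Proof:* Let $m_w=\lceil\omega\tau q_w\rceil$. Since $q_w\ge c/\sqrt\tau$, we have $m_w\le2\omega\tau q_w$. For each $w$, draw in advance a table of $\omega m_w$ independent uniform indices, and let successive visits to $w$ use successive entries. By Markov's inequality, more than $m_w$ entries are needed before time $\tau$ with probability at most $1/\omega$.

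Mark an entry if its value occurs elsewhere in its table. Let $\zeta_w$ be the fraction of marked entries. Then
$$E\zeta_w\le\omega m_w/N_0\le2q_w/\omega^3,$$
so (13) fails for $w$ with probability at most $2/\omega$.

Let $\Pi_w$ record the number of marked entries and the equalities among them, with these entries numbered in their order of appearance. By exchangeability, given $\Pi_w$, the marked positions form a uniformly random subset of the given size. We use the following result [23, Thm. 4]: $m$ draws without replacement from an urn of $M$ balls of two colors are within TV distance $4m/M$ of $m$ draws with replacement. Thus, at a cost of $4/\omega$, the first $m_w$ marks may be replaced by independent Bernoulli$(\zeta_w)$ variables.

Give the learner all the $\Pi_w$, and reveal $w_k$ exactly when its entry is marked. It can then reconstruct which labels are equal. An unmarked entry has a new label, and $\Pi_w$ identifies the repetitions among marked ones. Because $\Phi$ is uniform, each new label is uniform on the unused part of $\mathbb Y$. The learner can therefore simulate $y_k$ and run the original rule. If (13) fails, set all $\zeta_w=0$. If the simulation fails, act arbitrarily. Summing the errors over $|\mathbb W|=O(L)$ values proves the lemma. ∎

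From now on, we include $(\zeta_w)$ and $(\Pi_w)$ in the learner's random seed. In the reduced experiment, let $\mathcal F_k$ be generated by the seed and $(\tilde w_i,u_i,x_{i+1})_{i<k}$. Define
$$\xi_k=D\ln P_a(\tilde w_k,u_k,x_{k+1}\mid\mathcal F_k),\qquad Z_k=\sum_{j=1}^{\min(k,L(t))}\psi_{k-j}.$$
The scores $\xi_k$ are martingale differences under $P_a$.

*Lemma VI.4:* Uniformly in $a$ and $k$, $\|\xi_k-\delta_kZ_k\|_2=O(L^2/\omega)$.

*Proof:* See Appendix B. ∎

The score thus has the form of the leading noise term in Lemma V.1 with an exact critic. This is why the upper and lower constants agree.

### C. Proof of Theorem VI.1

Give the coordinates of $a$ independent prior densities $\omega\cos^2(\pi\omega z/2)$ on $|z|\le1/\omega$. Each has Fisher information $\pi^2\omega^2$. It suffices to bound the regret averaged over $a$, $\Phi$, and the initial index. We may assume that this average is at most $\kappa\ln^2\bar T$, since otherwise there is nothing to prove. Expectations in the next two steps refer to the reduced experiment and include the prior.

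*Step 1: Information.* The assumed regret bound, Lemma VI.2(2), and Lemma VI.3 give
$$\frac1t\sum_{k\le t}E\|\theta_k-\theta^*\|\le\frac{C\ln\bar T}{\sqrt t}+O(L/\omega)=O(L/\omega).\tag{14}$$

For $k\ge2B$, couple the $(x,u)$ path step by step with the nominal chain under $\theta^*$, starting from $x_{k-2B}$. The coupling fails by time $k+1$ with probability at most
$$C\sum_{i=k-2B}^k\big(E\|\theta_i-\theta^*\|+1/\omega\big).$$
After $B$ steps, the nominal chain is stationary up to TV error $O(\bar T^{-10})$. Since $\delta_k^2\|Z_k\|^2=O(L^2)$, the bound (14) and Lemmas III.2 and VI.4 yield
$$\sum_{k\le t}E\|\xi_k\|^2=tL(t)\big(\sigma^2\operatorname{tr}F+o(1)\big).$$

Let $\xi$ be $D$ applied to the logarithm of the joint density of $a$ and the observations through step $t$. The score of the prior is orthogonal to the $\xi_k$. Its second moment is
$$n\pi^2\omega^2\sum_{j\le L(t)}q_j^{-2}\le C\omega^2\rho_1^{-2L(t)}\le Ct.$$
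Therefore
$$E\|\xi\|^2=tL(t)\big(\sigma^2\operatorname{tr}F+o(1)\big).\tag{15}$$

*Step 2: A van Trees inequality for a bounded loss.* We need a bounded loss in order to transfer the result by Lemma VI.3. Put $e=\theta_t-\theta^*(a)$ and $\lambda=L/\sqrt t$, and define
$$\chi(e)=\frac e{\sqrt{1+\|e\|^2/\lambda^2}},\qquad X=E\|\chi(e)\|^2.$$
The Jacobian of $\chi$ is symmetric, with eigenvalues between $(1-\|\chi\|^2/\lambda^2)^{3/2}$ and $1$. In particular, they are at least $1-3\|\chi\|^2/(2\lambda^2)$.

Given the seed, there are finitely many possible observation sequences. Their probabilities are smooth and positive in $a$, and each sequence determines $\theta_t$. The prior vanishes on the boundary of its support. Integration by parts in $a$ and Lemma VI.2(3) give
$$E[\chi(e)'\xi]=E\operatorname{tr}\big(\nabla\chi(e)\,D\theta^*(a)\big)\ge L(t)\Big[\sigma^2\operatorname{tr}F\Big(1-\frac{3X}{2\lambda^2}\Big)-o(1)\Big].$$
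We claim that
$$X\ge\big(\sigma^2\operatorname{tr}F-o(1)\big)L(t)/t.\tag{16}$$
This is immediate if $X\ge\sigma^2\operatorname{tr}F\cdot L(t)/t$. Otherwise $X/\lambda^2=O(1/L)$, and (16) follows from (15) and the Cauchy–Schwarz inequality.

*Step 3: Summation.* Since $\|\chi\|^2\le L^2/t$, passing to the labeled MDP changes $X$ by $O(L^3/(\omega t))$. So (16) holds there too. Next, $\|\chi(e)\|\le\min(\|e\|,\lambda)$ and $\lambda\to0$. Lemma VI.2(2) therefore gives
$$\Gamma_a(\theta_t)\ge\big(\tfrac12-o(1)\big)\|\chi(e)\|^2.$$
Here we use Taylor's theorem when $\|e\|\le\sqrt\lambda$, and quadratic growth otherwise. The averaged regret is thus at least
$$\Big(\frac{\sigma^2\operatorname{tr}F}2-o(1)\Big)\sum_{t=\omega^4}^{\tau-1}\frac{L(t)}t=\frac{\sigma^2\operatorname{tr}F}{8\ln(1/\rho_1)}\big[(1-8\gamma)^2-4\gamma^2-o(1)\big]\ln^2\bar T.$$
Let $\gamma\downarrow0$ and $\rho_1\uparrow\rho$. This proves Theorem VI.1 and, with Corollary V.5, Theorem II.1. ∎

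## VII. Case Study

We compute the constants in a small nominal problem. The state is $x=(b,z)$, where $b\in\{-1,1\}$ is drawn uniformly at each step and $z\in\{0,1\}$ is the reward. Action $u\in\{0,1\}$ leads to $z^+=1$ with probability $1/4+u/2$. The policies are
$$\mu_\theta(1|x)=\frac1{1+e^{-1-b\theta}},\qquad\theta\in[-1,1].$$
The unique maximizer is $\theta^*=0$. Since $\Delta_0(2)=0$, condition (3) holds for any $\rho$ if $C_0$ is large. With $p=1/(1+e^{-1})$,
$$F=p(1-p),\quad H=\tfrac12p(1-p)(2p-1),\quad\sigma^2=\tfrac3{16},\quad\kappa=\frac3{64(2p-1)\ln(1/\rho)}.$$

The advantage at the optimum is $A=(u-p)/2$. Without a critic, the regret constant of the algorithm is larger than $\kappa$ by the factor $1+4p(1-p)/3\approx1.26$.

The usual compatible feature $\psi$ does not reduce this factor. This is true at any interior optimum, because $E_{\theta^*}[A\psi]=\nabla\bar\alpha(\theta^*)=0$. On the other hand,
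$$\psi^2+\nabla\psi=(1-2p)(u-p)$$
is proportional to $A$. This combination of the second-order features of [1] attains $\kappa$ in the example.

## VIII. Conclusions and Future Work

Near a nondegenerate optimum, the minimax regret of policy search grows as $\kappa\ln^2\min(S,T)$. A Newton actor attains the constant $\kappa$ when its critic represents the advantage. With other features it still converges to the optimum at the same order, with constant $\kappa_\phi$.

The algorithm uses the mixing rate $\rho$, and it needs a search region that satisfies Assumption C. We have not determined the price of adapting to an unknown $\rho$, or the exact constant when $\ln^2S$ is comparable to $\ln T$. Our lower bound concerns a single sample path. Whether a simulator that can return to visited states removes the extra logarithm is a further open question.

## Appendix A: Proof of Lemma VI.2

*1)* Condition (2) follows from (12) for large $\omega$. For mixing, first let $a=0$. Call the first two register moves *resets*. If the last reset before time $k$ occurs at step $i$, then $(x_k,w_k)$ depends on the initial state only through $x_i$. The register's coins are independent of the nominal chain, so
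$$\Delta(k)\le\rho_1^k+\sum_{i<k}\rho_1^{k-1-i}\Delta_0(i).$$
The right side is at most $C_*\rho^k$, where $C_*<C_0$ is the left side of (3). By dominated convergence it is also $o(\rho^k)$. Choose $k_0$, independently of $\bar T$, at which it is at most $\rho^{k_0}/2$.

A nonzero $a$ changes $\Delta(k)$ by $O(k/\omega)$. For large $\bar T$, we thus have $\Delta(k_0)\le\rho^{k_0}$ and $\Delta(k)\le C_0\rho^k$ for $k<k_0$. Submultiplicativity of $\Delta$ gives Assumption A.1.

*2)* By Lemma III.1, the derivatives of $\bar\alpha_a$, $\nabla\bar\alpha_a$, and $\nabla^2\bar\alpha_a$ in any one coordinate of $a$ are bounded. Hence $\bar\alpha_a-\bar\alpha_0=O(L/\omega)$ in $C^2(\Theta)$. The claims follow from Assumption B and compactness. The implicit function theorem shows that $\theta^*(a)$ is continuously differentiable.

*3)* We first show that $q_j^{-1}\nabla_{a_j}\nabla_\theta\bar\alpha_a$ differs by $o(1)$ from its value at $a=0$. By Lemma III.1 and $q_j^{-1}=O(\sqrt{\bar T})$, we may replace $\bar\alpha_a$ by the expected reward at time $B$. With $a_0=0$, this expectation is
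$$E\Big[g_B\prod_{k<B}\big(1+a_{j_k}'\psi_{k-j_k}\delta_k\big)\Big],$$
taken under policy $\theta$ and the unperturbed dynamics.

Differentiation in $a_j$ gives $B$ terms. Each is supported on an event $\{j_k=j\}$ of probability at most $q_j$. Differentiation in $\theta$ inserts a factor $O(B)$. The remaining product is $1+O(B/\omega)$. After division by $q_j$, the difference is $O(B^3/\omega)=o(1)$.

At $a=0$, the value function is the nominal $V_\theta(x)$, and the age is independent of the nominal chain. Differentiate the Poisson equation in $a_j$ and take stationary expectations. This gives
$$q_j^{-1}\nabla_{a_j}\bar\alpha_a(\theta)\big|_{a=0}=E_\theta\big[\psi(x_0,u_0)f_\theta(x_j,u_j)\big],$$
where $f_\theta(x,u)=\sum_{x^+}p_0(x^+|x,u)\,\delta(x,u,x^+)V_\theta(x^+)$.

By Lemma III.1, the right side converges in $C^1(\Theta)$ to $(E_\theta\psi)(E_\theta f_\theta)$ as $j\to\infty$. At $\theta^*$ we have $E_\theta\psi=0$ and $E_\theta f_\theta=\sigma^2$. We also have $\nabla_\theta E_\theta\psi=F$ there, because $\psi$ is centered in each state. The Jacobian of the limit at $\theta^*$ is therefore $\sigma^2F$.

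Averaging over $j\le L(t)$ gives $D\nabla_\theta\bar\alpha_a=L(t)(\sigma^2F+o(1))$ at $\theta=\theta^*(a)$. Differentiating $\nabla_\theta\bar\alpha_a(\theta^*(a))=0$ and using part 2 completes the proof. ∎

## Appendix B: Proof of Lemma VI.4

Fix $a$ and the seed, and let $b_k(j)=P_a(j_k=j|\mathcal F_k)$. Given $\mathcal F_k$, the age determines the register. Write $\zeta_k(j)$ for the corresponding probability in (13). With $a_0=0$, put
$$l_k(j)=\big(1+a_j'\psi_{k-j}\delta_k\big)\times\begin{cases}1-\zeta_k(j),&\tilde w_k=\emptyset,\\ \mathbf 1\{\tilde w_k\text{ has age }j\},&\tilde w_k\ne\emptyset,\end{cases}$$
and $\bar l_k=\sum_jb_k(j)l_k(j)$. The conditional probability of the observation at step $k$ is $\bar l_k$ times a factor free of $a$. Hence $\xi_k=D\ln\bar l_k$. Bayes' rule gives
$$b_{k+1}(1)=q_1,\qquad b_{k+1}(j+1)=\rho_1b_k(j)\,l_k(j)/\bar l_k\quad(1\le j<L),\tag{17}$$
and $b_k(0)\ge q_1$. The support of $b_k$ does not depend on $a$.

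*The filter.* For $1\le j\le\min(k,L)$, let $h_k(j)=b_k(j)/q_j$. Then $h_k(1)=1$. There are three cases for the increment $h_{k+1}(j+1)-h_k(j)$:

- If nothing is revealed, it is $O(h_k(j)/\omega)$.
- If age $j$ is revealed, it is at most $1/q_j$ in size. This has conditional probability at most $b_k(j)q_j/\omega^2$.
- If another age is revealed, it equals $-h_k(j)$. This has conditional probability at most $\omega^{-2}$.

Its conditional second moment is therefore at most $C(h_k(j)^2+h_k(j))/\omega^2$. Its root mean square is at most $C(1+\|h_k(j)-1\|_2)/\omega$. Iterating at most $L$ times gives
$$\|h_k(j)-1\|_2=O(L/\omega).\tag{18}$$
In particular, $U_k=\sum_{j\ge1}h_k(j)$ satisfies $\|U_k\|_2=O(L)$.

*Its derivative.* Put $\Xi_k=\sum_{\max(0,k-L)\le i<k}\|\xi_i\|$. Take logarithms in (17) and iterate. Since $\|D\ln l_k(i)\|\le C/q_i$ whenever $l_k(i)>0$, and $\sum_{i<j}1/q_i\le C/q_j$, we obtain
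$$\|D\ln b_k(j)\|\le C/q_j+\Xi_k$$
for $j\ge1$ in the support of $b_k$. As $\sum_{j\ge0}Db_k(j)=0$, it follows that
$$\sum_{j\ge0}\|Db_k(j)\|\le C(U_k+\Xi_k).$$

*The score.* If $\tilde w_k=\emptyset$, then $l_k(j)=1+O(1/\omega)$ for all $j$. Also,
$$D\bar l_k=\sum_jb_k(j)Dl_k(j)+\sum_j\big(l_k(j)-1\big)Db_k(j).$$
On this event, therefore,
$$\xi_k=\delta_k\sum_{j=1}^{\min(k,L(t))}h_k(j)\psi_{k-j}+O\Big(\frac{U_k+\Xi_k}\omega\Big).\tag{19}$$

If an age $j\ge1$ is revealed, then $\|\xi_k\|\le C/q_j+\Xi_k$. If age $0$ is revealed, then $\|\xi_k\|\le C(U_k+\Xi_k)$, because $b_k(0)\ge q_1$. By (13),
$$E\big[\|\xi_k\|^2\mathbf 1\{\tilde w_k\ne\emptyset\}\,\big|\,\mathcal F_k\big]\le C\omega^{-2}\big(U_k+(U_k+\Xi_k)^2\big).\tag{20}$$
In addition, $\|\delta_kZ_k\mathbf 1\{\tilde w_k\ne\emptyset\}\|_2=O(L/\omega)$. Combining this with (18)–(20) gives
$$\|\xi_k-\delta_kZ_k\|_2\le\frac{CL^2}\omega+\frac{CL}\omega\max_{i<k}\|\xi_i\|_2.$$
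Since $\|\delta_kZ_k\|\le CL$ and $L/\omega\to0$, induction on $k$ gives $\|\xi_k\|_2=O(L)$ uniformly in $k$. Substituting this bound proves the lemma. ∎
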